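\documentclass[11pt]{article}
\usepackage[margin=1.07in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Auction Disclosure with Costly Verification:\\
A Short Proof That Cutoff Policies Need Not Be Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian (2026) shows that revealing low values and pooling high values need not maximize revenue in a second-price auction if bidders can pay to verify their values. The original proof locates the best cutoff by applying Sturm's theorem to a polynomial of degree ten. We give a proof that computes no equilibrium effort, no revenue, and no optimal cutoff. When verification is cheap, a long top pool is verified completely and earns nothing beyond full disclosure, while a short top pool leaves room below it for a second, profitable pool. The argument applies to any number $N\ge2$ of bidders and any atomless prior with support $[0,1]$, provided the cost is continuously differentiable and strictly convex with sufficiently small marginal cost. We also recover by hand Tian's numerical bounds for three uniform bidders, and his theorem for equally likely binary values and quadratic costs.
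\end{abstract}

\section{Introduction}

Why should a single pool at the top stop being optimal once bidders can investigate the object for themselves? In a second-price auction without such investigation, \citet{BHMSW2022} show that the best symmetric disclosure is a \emph{cutoff policy}: values below a threshold are revealed, and those above it receive one common signal. \citet[Theorem~4.1]{TianOct} proves that this conclusion fails in general when each bidder can buy a chance of learning her value. That is, in some admissible environment no cutoff policy is optimal.

His proof takes three bidders, uniform values, and cost $e^2/100$. It derives effort and revenue in closed form and differentiates revenue in the cutoff. A Sturm sequence for the resulting polynomial of degree ten then confines the best cutoff to an interval of length $10^{-6}$, and the revenue there is compared with that of a policy with two pools.

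The best cutoff does not have to be found. Two facts suffice. First, above the quantile $(N-2)/(N-1)$, pooling a \emph{short} interval of revealed values raises revenue. Revenue is convex in the bid distribution there, and a short pool conceals too little to be verified with certainty. Second, when verification is cheap, a \emph{long} top pool is verified with certainty, so it is equivalent to full disclosure. Every cutoff policy thus effectively reveals an interval just above that quantile, and the seller gains by pooling it.

Theorem~\ref{thm:main} makes this precise for every $N\ge2$ and every atomless prior with support $[0,1]$, whenever marginal cost stays below an explicit positive threshold. As in Tian's proof, a single policy with two pools beats the supremum over all cutoffs. The whole proof consists of Proposition~\ref{prop:pools} and one further paragraph.

Two more results, neither needed for that proof, recover the rest of Tian's impossibility section. His particular cost lies above our threshold, so Proposition~\ref{prop:example} treats his example directly, with the same policy and the same constants and without root counting. Theorem~\ref{thm:binary} contains his theorem on equally likely binary values. One family of experiments replaces his three separate constructions.

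\subsection*{Related Literature}

The model and the impossibility result are due to \citet{TianOct}, and so are several ingredients, all of which we prove again. His Section~6.2 shows that disjoint pools can be analyzed separately. For three uniform bidders with quadratic cost, it also deduces from the closed forms that short pools above $1/2$ are profitable, and uses this to describe optimal interval partitions. His Section~4 notes that effort reaches one at low cutoffs. Our contribution is to see that these observations already imply the impossibility theorem, and that they need no closed forms. The concave-then-convex shape of the revenue integrand is the basis of \citet{BHMSW2022}. The revenue loss from informing two bidders also appears in \citet{Board2009}. For persuasion of a receiver who can go on to learn at a cost, see \citet{MatyskovaMontes2023}.

A later revision, \citet[Theorem~2]{TianDec}, keeps the uniform and binary examples and adds further assertions. For priors with a positive continuous density and costs with $c'(0)=0$, the optimal revenue without verification is unattainable. If also $c\in C^3(0,1)$ and $c''>0$, every deterministic interval policy is suboptimal, and any pool with interior effort admits a profitable randomized refinement. These additions do not require cheap verification, and we do not reprove them. Under their hypotheses they already exclude cutoff policies for general priors, so what we offer is a simpler argument, with no randomization and no differentiation of the equilibrium. Our account of the revision rests on its main text; comparisons of proofs refer to the October version.

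Section~2 describes the model. Section~3 analyzes interval pools. Section~4 proves the impossibility results, and Section~5 concludes.

\section{Auction Environment and Verification Technology}

One object is sold by second-price auction to $N\ge2$ risk-neutral bidders. Their values are independent draws from a distribution $F$ on $[0,1]$ and are initially unknown to them. The seller commits to an experiment $\pi$, applied independently to each bidder, which gives her a private signal about her own value. The cutoff policy $\pi_q$ reveals values below $q\in[0,1]$ and pools $[q,1]$.

Having seen her signal, a bidder privately chooses an effort $e\in[0,1]$ and pays $c(e)$. With probability $e$ she learns her value $v$ and bids it. Otherwise she learns nothing more and bids her posterior mean $m$. Given the effort, success is independent of the value and of the other bidders. Throughout, $c$ is increasing, continuously differentiable, and strictly convex, with $c(0)=0$. We write
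\[
\kappa=c'(1)>0,
\]
so that quadratic cost takes the form $c(e)=\kappa e^2/2$.

Suppose rival bids are independent with cdf $G$. A bidder who bids her expected value $w$ obtains the surplus $\E[(w-\text{highest rival bid})_+]=\int_0^wG(x)^{N-1}dx$. Successful verification after signal $s$ is therefore worth
\begin{equation}\label{eq:A}
A=\E\left[\int_m^vG(x)^{N-1}dx\;\middle|\;s\right],
\end{equation}
where $\int_m^v=-\int_v^m$ if $v<m$. In a \emph{symmetric equilibrium}, effort maximizes $eA-c(e)$ after almost every signal, taking $G$ as given, and $G$ is the bid distribution that these efforts generate.

The price exceeds $x$ exactly when at least two bids do. Equilibrium revenue is thus
\begin{equation}\label{eq:R}
R(\pi)=\int_0^1\Psi(G(x))\,dx,\qquad \Psi(u)=1-Nu^{N-1}+(N-1)u^N.
\end{equation}
Let $R_F$ denote revenue under full disclosure, where $G=F$. The derivative $\Psi'(u)=-N(N-1)u^{N-2}(1-u)$ is strictly decreasing on $[0,\theta]$ and strictly increasing on $[\theta,1]$, where
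\[
\theta=\frac{N-2}{N-1}.
\]

\section{Verification Equilibrium under Interval Pooling}

In this section $F$ is atomless with support $[0,1]$. An \emph{interval policy} assigns a separate signal to each of finitely many disjoint nondegenerate intervals, called pools, and reveals every other value. Endpoints have probability zero and may be assigned either way.

For a pool $[a,b]$ with conditional mean $m$, let
\[
J(a,b)=\E\left[\int_m^vF(x)^{N-1}dx\;\middle|\;a\le v\le b\right]
\]
be the value of verification against fully informed rivals. It is continuous on $\{a<b\}$, and
\begin{equation}\label{eq:J}
0<J(a,b)\le b-a.
\end{equation}
The lower bound is Jensen's inequality for the strictly convex function $v\mapsto\int_m^vF^{N-1}$. The upper bound holds because $0\le F\le1$.

\begin{proposition}[Long and short pools]\label{prop:pools}
Let $F$ be atomless with support $[0,1]$. Every interval policy has a unique symmetric equilibrium. Its revenue is $R_F$ plus one term $W(a,b)$ for each pool $[a,b]$, and this term does not depend on the other pools. Moreover:
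\begin{enumerate}
\item[(i)] if $J(a,b)\ge\kappa$, then $W(a,b)=0$;
\item[(ii)] if $J(a,b)<\kappa$ and $F(a)\ge\theta$, then $W(a,b)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
A bidder whose value is revealed exerts no effort and bids that value. A bidder in a pool bids inside the pool. Hence $G=F$ outside the pools, and on a pool $[a,b]$ with effort $e$,
\begin{equation}\label{eq:G}
G(x)=\begin{cases}
eF(x)+(1-e)F(a),&a\le x<m,\\
eF(x)+(1-e)F(b),&m\le x\le b.
\end{cases}
\end{equation}
By \eqref{eq:A}, the value of verification in this pool is a continuous function $A(e)$ of the pool's own effort, with $A(1)=J(a,b)$. Raising $e$ raises $G$ to the left of $m$ and lowers it to the right, so it lowers $\int_m^vG^{N-1}$ for every $v$ in the pool. Thus $A(e)-c'(e)$ is continuous and strictly decreasing.

Equilibrium requires this difference to be zero if $0<e<1$, nonpositive if $e=0$, and nonnegative if $e=1$. Exactly one effort qualifies, and it equals one if and only if $J(a,b)\ge\kappa$. By \eqref{eq:R}, revenue has the asserted form with
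\[
W(a,b)=\int_a^b\bigl[\Psi(G(x))-\Psi(F(x))\bigr]dx.
\]

In case (i), $e=1$, so $G=F$ on the pool and $W(a,b)=0$.

In case (ii), $e<1$, so $G<F$ on $(a,m)$ and $G>F$ on $(m,b)$. Bids and values have the same mean within the pool, so $\int_a^b(G-F)\,dx=0$. On the pool both cdfs take values in $[\theta,1]$, where $\Psi'$ is strictly increasing. Therefore
\[
W(a,b)\ge\int_a^b\Psi'(F)(G-F)\,dx
=\int_a^b\bigl[\Psi'(F(x))-\Psi'(F(m))\bigr]\bigl[G(x)-F(x)\bigr]dx>0,
\]
because both brackets are negative on $(a,m)$ and positive on $(m,b)$.
\end{proof}

\section{Failure of Cutoff Optimality}

The two parts of Proposition~\ref{prop:pools} dispose of low and high cutoffs, respectively.

\begin{theorem}[Failure of cutoff optimality under cheap verification]\label{thm:main}
Let $N\ge2$, let $F$ be atomless with support $[0,1]$, and put
\[
v^*=F^{-1}(\theta),\qquad \bar\kappa=\min_{0\le q\le v^*}J(q,1).
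\]
Then $\bar\kappa>0$. For every cost as in Section~2 with $c'(1)<\bar\kappa$, some interval policy $\pi$ with two pools satisfies
\[
R(\pi)>\sup_{q\in[0,1]}R(\pi_q).
\]
In particular, revealing low values and pooling high values is not optimal in general when costly verification is available.
\end{theorem}

\begin{proof}
Since $v^*<1$ and $J(\cdot,1)$ is positive and continuous on $[0,1)$, we have $\bar\kappa>0$. Given $\kappa<\bar\kappa$, choose $w\in(v^*,1)$ so close to $v^*$ that
\[
w-v^*<\kappa\qquad\text{and}\qquad J(q,1)\ge\kappa\quad\text{for all }q\le w.
\]
By \eqref{eq:J} and Proposition~\ref{prop:pools}(ii), $\delta=W(v^*,w)$ is positive. By part (i), every cutoff $q\le w$ earns $R_F$, as does $q=1$. The supremum $S$ of $R(\pi_q)$ over $[0,1]$ is therefore also its supremum over $[w,1)$. Take $q\in[w,1)$ with $R(\pi_q)>S-\delta$, and add the pool $[v^*,w)$ to $\pi_q$. The new policy earns $R(\pi_q)+\delta>S$.
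\end{proof}

This completes the proof of Tian's Theorem~4.1. To see the size of the threshold, take three bidders with uniform values. Then $v^*=1/2$ and $J(a,b)=m(b-a)^2/12$, so $J(q,1)=(1-q^2)(1-q)/24$ and $\bar\kappa=1/64$. At cost $e^2/200$, for instance, every cutoff up to $3/5$ earns the full-disclosure revenue, and every cutoff from $3/5$ upward is improved by also pooling $[1/2,3/5)$.

Tian's own example has $\kappa=1/50>1/64$. Its numerical bounds call for his closed forms, which we derive below. His root count can be replaced by one Lagrange multiplier, applied in logarithms, which separates the cutoff from the effort.

\begin{proposition}[Tian's numerical comparison]\label{prop:example}
Let $N=3$, let $F$ be uniform on $[0,1]$, and let $c(e)=e^2/100$. The interval policy $\widehat\pi$ with pools $[11/25,3/4)$ and $[3/4,1]$ satisfies
\[
\sup_{q\in[0,1]}R(\pi_q)<\tfrac12+0.00293<\tfrac12+0.00348<R(\widehat\pi).
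\]
\end{proposition}

\begin{proof}
Here $R_F=1/2$ and $\kappa=1/50$. On a pool with length $d$ and midpoint $m$, equation~\eqref{eq:G} reads $G(m\pm y)=m\pm g(y)$ for $0<y\le d/2$, where $g(y)=ey+(1-e)d/2$. The function $\Psi$ is cubic with $\Psi''(m)=6(2m-1)$. Pairing the points $m\pm y$ gives
\begin{align*}
A&=\frac{4m}{d}\int_0^{d/2}\Bigl(\frac d2-y\Bigr)g(y)\,dy=\frac{md^2(3-2e)}{12},\\
W&=6(2m-1)\int_0^{d/2}\bigl(g(y)^2-y^2\bigr)dy=\frac{(2m-1)d^3(1-e)(2-e)}{4}.
\end{align*}

\emph{The two pools.} Solving $A=e/50$ gives the efforts $343077/708718<0.4841$ and $525/1118<0.47$. Hence
\begin{align*}
R(\widehat\pi)-\tfrac12
&>\tfrac14(0.19)(0.31)^3(0.5159)(1.5159)+\tfrac14(0.75)(0.25)^3(0.53)(1.53)\\
&>0.001106+0.002375>0.00348.
\end{align*}

\emph{Cutoff policies.} Now $d=1-q$ and $m=1-d/2$. The gain over $R_F$ is zero if $d\in\{0,1\}$ or $e=1$. Otherwise $0<d,e<1$, and the equilibrium condition $A=e/50$ says that
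\[
\rho(d,e):=\frac{12e}{25\,d^2(2-d)(3-2e)}=1.
\]
The gain therefore equals
\[
H(d,e):=\tfrac14(1-d)d^3(1-e)(2-e)\,\rho(d,e)^{25/18}.
\]
We maximize $H$ over all of $(0,1)^2$, ignoring the equilibrium condition. It is a function of $d$ times a function of $e$, and
\[
\frac{\partial\log H}{\partial d}=\frac{(1-3d)(8+d)}{18d(1-d)(2-d)},\qquad
\frac{\partial\log H}{\partial e}=\frac{(2-3e)(8e^2-27e+25)}{6e(1-e)(2-e)(3-2e)}.
\]
The quadratic has negative discriminant, so these derivatives have the signs of $1-3d$ and $2-3e$. Every cutoff policy thus gains at most
\[
H\bigl(\tfrac13,\tfrac23\bigr)=\frac{2}{729}\Bigl(\frac{648}{625}\Bigr)^{25/18}
<\frac{2}{729}(1.04)^{3/2}<\frac{2}{729}(1.04)(1.02)<0.00293.\qedhere
\]
\end{proof}

We turn to binary values. As in \citet{TianOct}, cutoff policies are deterministic, so the only ones are full disclosure and no disclosure. His Theorem~4.2 excludes both at $(N,\kappa)=(2,1/100)$, $(3,100)$, and $(4,2000)$. Part (i) below includes these three cases. Part (ii), with its tangent-line proof, is his.

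\begin{theorem}[Binary values]\label{thm:binary}
Let the values $0$ and $1$ be equally likely, and let $c(e)=\kappa e^2/2$ with $\kappa>0$.
\begin{enumerate}
\item[(i)] If $N\in\{3,4\}$, or if $N=2$ and $\kappa\le1/32$, some experiment earns strictly more than both full disclosure and no disclosure.
\item[(ii)] If $N\ge5$, full disclosure is optimal, and every optimal experiment reveals the value almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D(u)=\Psi(u)-\Psi(\frac12)-\Psi'(\frac12)(u-\frac12)$. Bids have mean $1/2$, so $\int_0^1G\,dx=1/2$. Since $R_F=\Psi(\frac12)$,
\[
R(\pi)-R_F=\int_0^1D(G(x))\,dx.
\]
The endpoint value $D(1)=(N^2+1)2^{-N}-1$ is positive for $N=2,3,4$ and negative for $N\ge5$.

\emph{Part (i).} For $0<t\le1/2$, send a high signal always when $v=1$, and with probability $t/(1-t)$ when $v=0$. Otherwise reveal that $v=0$. The high signal has posterior mean $1-t$, and $t=1/2$ is no disclosure. If effort after the high signal is $e$, the bid cdf equals
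\[
G_-=\frac12-\frac{t(1-e)}{2(1-t)}\quad\text{on }[0,1-t),\qquad
G_+=1-\frac e2\quad\text{on }[1-t,1).
\]
By \eqref{eq:A}, $A=t(1-t)(G_+^{N-1}-G_-^{N-1})$. This decreases continuously in $e$ and vanishes at $e=1$. There is thus a unique symmetric equilibrium, and it satisfies $\kappa e=A\le t$. The gain over full disclosure is
\[
\Gamma(t)=(1-t)D(G_-)+tD(G_+).
\]
As $t\to0$, we have $G_+\to1$ and $D(G_-)=O(t^2)$, so $\Gamma(t)/t\to D(1)>0$. Small $t$ therefore beats full disclosure.

At $t=1/2$ we have $G_\pm=\frac12\pm z$ with $0\le z\le\frac12$. This gives $\Gamma(\frac12)=0$ for $N=3$ and $\Gamma(\frac12)=3z^4-\frac32z^2\le0$ for $N=4$, so small $t$ beats no disclosure as well. For $N=2$, we have $A=t(1-e)/2$ and $D(u)=(u-\frac12)^2$, which give
\[
\Gamma(t)=\frac{\kappa^2t}{(1-t)(2\kappa+t)^2}.
\]
If $\kappa\le1/32$, then $\Gamma(2\kappa)>\kappa/8\ge4\kappa^2>\Gamma(\frac12)>0$.

\emph{Part (ii).} Since $\theta>1/2$, strict concavity gives $D<0$ on $[0,\theta]\setminus\{\frac12\}$. On $[\theta,1]$, $D$ is convex and negative at both ends, hence negative throughout. So $R(\pi)\le R_F$ in every symmetric equilibrium of every experiment, with equality only if $G=1/2$ almost everywhere. In that case bids lie in $\{0,1\}$, and \eqref{eq:A} gives $A=0$ after every signal. Nobody verifies, so the posterior means themselves lie in $\{0,1\}$ almost surely. This is full disclosure.
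\end{proof}

\section{Conclusion}

Cheap verification limits how much one pool can conceal, but it does not limit how many pools the seller can use. With an atomless full-support prior and sufficiently small marginal cost, a top pool that covers the whole convex range of the revenue integrand is undone by the bidders. One that covers less leaves a profitable interval unused. This is enough to rule out every cutoff policy without knowing which of them is best.

\end{document}
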